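\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\polar}{\mathrm{polar}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Stationarity Proof for Schedule-Free Spectral Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schedule-free spectral descent combines the polar update of Muon with online averaging of the weights. Apte et al.\ proved a stationarity bound for this method on smooth non-convex objectives, using four lemmas and four auxiliary sequences. We give a direct proof that takes less than a page. It rests on the observation that the point where gradients are evaluated moves by at most one step size per iteration. The momentum error can then be read off from the momentum weights, and the diameter of the iterates enters only one inequality. The resulting bound is term by term at most the original one, and one of the four original terms disappears. Two short additions remove the logarithm from the convergence rates and show that the diameter assumption can be dropped when the interpolation parameter is below $2/3$, but not when it is above $2/3$.
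\end{abstract}

\section{Introduction}

The length of a training run is often unknown when the run begins, which makes it hard to choose a learning-rate schedule. \textit{Schedule-Free} (SF) methods \cite{defazio2024} use averaging in place of a schedule. Given directions $u_t$ computed by a base optimizer at the points $y_t$, they iterate
\[
y_t=\beta x_t+(1-\beta)z_t,\qquad
z_{t+1}=z_t-\eta u_t,\qquad
x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.
\]
For matrix parameters, a natural base optimizer is Muon \cite{jordan2024}, whose direction is the polar factor of a momentum buffer. This combination was studied by Apte, Deshpande, Kumar, Chakrabarti and Kim \cite{apte2026}, and also in the work on AMUSE \cite{amuse2026}. The main theorem of \cite{apte2026} bounds the average nuclear norm of the gradient at the points $y_t$, and yields the rate $\widetilde O(T^{-1/4})$.

Without averaging, such bounds follow a pattern due to Cutkosky and Mehta \cite{cutkosky2020}. A normalized step decreases the objective up to the error in the momentum buffer, and this error splits into noise and lag. The pattern was carried over to Muon in \cite{li2025,pethick2025,kovalev2025,shen2025}. With averaging, SF-SGD has been analyzed through Lyapunov functions \cite{brown2025,chae2026}, and Chae and Kim \cite{chae2026} cover every $\beta<1$ without assuming bounded iterates. Their argument uses a cancellation that needs $u_t$ to be a stochastic gradient, so it does not apply to polar steps.

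To our knowledge, the only previous proof for the schedule-free spectral method is the one in \cite[Appendix~C]{apte2026}. It bounds the step $y_{t+1}-y_t$ by a constant plus a term of order $D/t$, where $D$ is the diameter of the iterates. That term must then be carried through a recursion for the momentum lag and through the quadratic part of the descent inequality. This leads us to ask:
\begin{center}
\textit{Can schedule-free spectral descent be analyzed as simply as Muon itself?}
\end{center}

It can. The average $x_t$ is at most $t$ steps behind $z_{t+1}$, and it closes at most a fraction $1/t$ of that gap. Hence $x_t$ and $y_t$ obey the same step bound $\eta$ as $z_t$, whatever the diameter. We obtain the following results from this observation.
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \cite{apte2026}, for all parameter values and with smaller constants (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:frob}, and it invokes no earlier convergence result. The same argument gives the spectral-smooth variant.
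\item We remove the logarithm from the rates for every $\beta<1$ (Corollary~\ref{cor:rates}). In \cite{apte2026} this was done for $\beta=0$.
\item We show that our one use of the diameter can be avoided for $\beta<2/3$, and cannot be avoided for $\beta>2/3$ (Proposition~\ref{prop:threshold}).
\end{itemize}

\section{Stationarity in the Spectral Geometry}

We work in $\R^{m\times n}$ with the trace inner product, and put $r:=\min\{m,n\}$. The operator, Frobenius and nuclear norms satisfy
\begin{equation}\label{eq:norms}
|\langle A,A'\rangle|\le\|A\|_*\|A'\|_{\op},
\qquad
\|A\|_*\le\sqrt r\,\|A\|_F\le r\|A\|_{\op}.
\end{equation}
If $A=U\Sigma V^\top$ is a reduced singular value decomposition, then $\polar(A):=UV^\top$ satisfies
\begin{equation}\label{eq:polar}
\|\polar(A)\|_{\op}\le1,
\qquad
\langle A,\polar(A)\rangle=\|A\|_*.
\end{equation}

\subsection{The Method and Its Guarantee}

Fix $\beta,\mu\in[0,1)$, a step size $\eta>0$ and a starting point $X_1=Z_1$. SF-Spectral Descent with Momentum \cite{apte2026} is the iteration
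\begin{equation}\label{eq:updates}
\begin{aligned}
Y_t&=\beta X_t+(1-\beta)Z_t, & G_t&=\nabla f(Y_t;\xi_t), & M_t&=\mu M_{t-1}+(1-\mu)G_t,\\
P_t&=\polar(M_t), & Z_{t+1}&=Z_t-\eta P_t, & X_{t+1}&=(1-c_{t+1})X_t+c_{t+1}Z_{t+1},
\end{aligned}
\end{equation}
where the buffer starts from $M_1=G_1$. The main text of \cite{apte2026} takes $c_{t+1}=1/(t+1)$. Its appendix counts from $t=0$, which amounts to $c_{t+1}=1/t$ in the present indexing. We cover both by allowing any fixed coefficients with $0\le c_{t+1}\le 1/t$.

Let $f$ attain its minimum $f^\star$ at $W^\star$, so that $\nabla f(W^\star)=0$, and let $\Delta:=f(Y_1)-f^\star$. The three assumptions are those of \cite{apte2026}.

\begin{assumption}[Frobenius smoothness]\label{as:smooth}
$\|\nabla f(U)-\nabla f(V)\|_F\le L_F\|U-V\|_F$ for all $U,V\in\R^{m\times n}$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
With $\F_t$ the history before $G_t$ is drawn and $B\ge1$ the batch size,
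\[
\EE[G_t\mid\F_t]=\nabla f(Y_t),
\qquad
\EE\bigl[\|G_t-\nabla f(Y_t)\|_F^2\mid\F_t\bigr]\le\sigma^2/B.
\]
\end{assumption}

\begin{assumption}[Diameter]\label{as:diam}
$\|W^\star\|_F\le D_F/2$, and $\|Z_t\|_F\le D_F/2$ for all $t$.
\end{assumption}

\begin{theorem}[Stationarity bound]\label{thm:main}
Suppose Assumptions \ref{as:smooth}--\ref{as:diam} hold. For every $T\ge1$, the iterates \eqref{eq:updates} satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=1}^T\EE\|\nabla f(Y_t)\|_*\le{}&
\frac{\Delta+\beta L_FD_F^2\log(eT)}{(1-\beta)T\eta}
+\frac{2\sqrt r\,\sigma}{\sqrt B}\left(\sqrt{\frac{1-\mu}{1+\mu}}+\frac1{(1-\mu)T}\right)\\
&+L_Fr\eta\left(\frac1{2(1-\beta)}+\frac{2\mu}{1-\mu}\right).
\end{aligned}
\end{equation}
\end{theorem}

The three terms come from the initial gap and the motion of $X_t$, from the noise, and from curvature and momentum lag. For comparison, \cite[Theorem~2.1]{apte2026} bounds the same quantity by
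\begin{equation}\label{eq:original}
\begin{aligned}
&\frac{\Delta+2L_FD_F^2\bigl(\log(eT)+\pi^2/6\bigr)}{(1-\beta)T\eta}
+\frac{2\sqrt r\,\sigma}{(1-\beta)\sqrt B}\left(\sqrt{\frac{1-\mu}{1+\mu}}+\frac1{(1-\mu)T}\right)\\
&\qquad+\frac{2\sqrt r\,L_FD_F\log(eT)}{(1-\beta)T}\cdot\frac{1+\mu}{1-\mu}
+\frac{L_Fr\eta}{1-\beta}\cdot\frac{1+3\mu}{1-\mu}.
\end{aligned}
\end{equation}
The first two terms of \eqref{eq:main} are at most the first two of \eqref{eq:original}. The last term of \eqref{eq:main} is at most half the last term of \eqref{eq:original}, since $\frac12+\frac{2\mu}{1-\mu}=\frac{1+3\mu}{2(1-\mu)}$. The third term of \eqref{eq:original} is not needed. Thus Theorem~\ref{thm:main} implies the original theorem in full, as well as its appendix form \cite[Theorem~C.2]{apte2026}, in which the last term is halved. At $\beta=0$, \eqref{eq:main} has exactly the constants that Shen et al.\ \cite{shen2025} obtain for Muon.

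\begin{corollary}[Rates without logarithms]\label{cor:rates}
Fix $\beta\in[0,1)$, and suppose Assumptions \ref{as:smooth}--\ref{as:diam} hold with constants independent of $T$. Then
\[
\frac1T\sum_{t=1}^T\EE\|\nabla f(Y_t)\|_*=
\begin{cases}
O(T^{-1/4}) & \text{for }\eta=T^{-3/4},\ \mu=1-T^{-1/2},\\
O(T^{-1/2}) & \text{for }\eta=T^{-1/2},\ \mu=0,\text{ if }\sigma=0.
\end{cases}
\]
\end{corollary}

Substituting these parameters into \eqref{eq:main} already gives the rates up to a factor $\log(eT)$, which is \cite[Corollary~2.1]{apte2026}. The proofs of the theorem and the corollary, and the variant for spectral smoothness, are in Appendix~\ref{app:conv}.

\subsection{Comparison with the Original Argument}

Table~\ref{tab:compare} shows where work is saved. Since $Y_t$ moves by at most $\eta$ per step, a gradient that is $k$ steps old is out of date by at most $rL_F\eta k$ in nuclear norm. The lag of the buffer is therefore at most $rL_F\eta$ times the mean age of the gradients in it, and no recursion for the error has to be solved.

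\begin{table}[htb]
\centering
\small
\caption{The two proofs under Frobenius smoothness.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & Apte et al.\ \cite{apte2026} & Appendix~\ref{app:frob}\\
\midrule
Preliminary lemmas & C.1, C.2, C.3, C.5 & none\\
Auxiliary sequences & $S_t,\ C_t,\ E_t,\ A_t$, each with a recursion & none\\
Bound on $Y_{t+1}-Y_t$ & $2D_F/(t+1)+\eta\sqrt r$ (Frobenius norm) & $\eta$ (operator norm)\\
Momentum lag & recursion with a harmonic forcing term & mean of a geometric law\\
Terms involving $D_F$ & linear term, quadratic term, lag & linear term\\
Spectral-smooth variant & separate lemma and proof & change of two constants\\
\bottomrule
\end{tabular}
\end{table}

The other ingredients are not new. The split into noise and lag, and the alignment inequality \eqref{eq:align}, are standard in the line of work \cite{cutkosky2020,li2025,pethick2025,kovalev2025,shen2025} and also appear in \cite{apte2026}. We prove them where they are used. The view of iterate averaging as a form of momentum appears in \cite{defazio2020}, and \cite[Appendix~C.2]{amuse2026} expands $X_t$ in past polar steps. What we add is the diameter-free step bound \eqref{eq:speed} as the basis of the analysis.

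\section{Necessity of the Diameter for Large Interpolation Parameters}

The proof of Theorem~\ref{thm:main} uses $D_F$ only to bound $\langle\nabla f(Y_t),X_{t+1}-X_t\rangle$. Since SF-SGD needs no diameter assumption \cite{chae2026}, one might hope to remove this use too. With uniform averaging, the current polar step moves $Y_t$ by up to $(1-\beta)\eta$, while the average can push it the other way by up to $\beta\eta/2$. The two are equal at $\beta=2/3$, and this is the threshold.

\begin{proposition}[Threshold for diameter-free bounds]\label{prop:threshold}
Let $c_{t+1}=1/(t+1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $0\le\beta<2/3$. Under Assumptions \ref{as:smooth} and \ref{as:noise} alone, \eqref{eq:main} holds with $\beta L_FD_F^2\log(eT)$ deleted and the right-hand side multiplied by $(2-2\beta)/(2-3\beta)$.
\item Let $2/3<\beta<1$. There are $\kappa>0$ and $T_0$, depending only on $\beta$, with the following property. For all $T\ge T_0$, $\eta>0$ and $\mu\in[0,1)$, there is a convex $f:\R\to\R$ with a minimizer, $L_F=1$ and $\Delta\le1$, for which the noiseless iterates from $Z_1=0$ satisfy $\frac1T\sum_{t=1}^T|f'(Y_t)|\ge\kappa$.
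\end{enumerate}
\end{proposition}

Thus for $\beta>2/3$, no tuning of $\eta$ and $\mu$ gives a vanishing bound on the average gradient in terms of $L_F$, $\Delta$, $\sigma$ and $r$ alone. The proof is in Appendix~\ref{app:threshold}.

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} concerns the points $Y_t$ and exact polar steps. It does not bound the gradient at $X_t$, and it does not cover row normalization or weight decay. The parameters in Corollary~\ref{cor:rates} depend on $T$, and the logarithm is traded for a constant that depends on $r$ and $\beta$. Proposition~\ref{prop:threshold}(ii) is a worst-case statement about the average gradient: its function depends on $T$ and $\eta$, and it says nothing about the best iterate. The proposition does not address $\beta=2/3$.

\section{Conclusion}

Schedule-free averaging preserves the step bound of a spectral optimizer. With this fact, the stationarity theorem of \cite{apte2026} follows from the usual argument for normalized momentum methods and one further application of the Cauchy--Schwarz inequality. It would be interesting to find an equally short analysis with weight decay at the fast iterate.

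\newpage
\appendix
\section*{Technical Appendices}

The proofs are arranged in two parts.
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:conv} proves Theorem~\ref{thm:main}, then its spectral-smooth variant and Corollary~\ref{cor:rates}.
\item Appendix~\ref{app:threshold} proves Proposition~\ref{prop:threshold}. It is not needed for the main theorem.
\end{itemize}

\section{Convergence of Schedule-Free Spectral Descent}\label{app:conv}

\subsection{Analysis under Frobenius smoothness}\label{app:frob}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g_t:=\nabla f(Y_t)$ and $L:=rL_F$. Assumption~\ref{as:smooth} and \eqref{eq:norms} give
\begin{equation}\label{eq:smooth}
\|\nabla f(U)-\nabla f(V)\|_*\le L\|U-V\|_{\op}.
\end{equation}

\medskip\noindent\textbf{The average of the iterates.}
The point $X_t$ is a convex combination of $Z_1,\dots,Z_t$, each of which is within $t\eta$ of $Z_{t+1}$ in operator norm. Hence $X_{t+1}-X_t=c_{t+1}(Z_{t+1}-X_t)$ has operator norm at most $\eta$, and
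\begin{equation}\label{eq:speed}
Y_{t+1}-Y_t=\beta(X_{t+1}-X_t)-(1-\beta)\eta P_t
\qquad\text{satisfies}\qquad
\|Y_{t+1}-Y_t\|_{\op}\le\eta.
\end{equation}
By convexity, $X_t$ and $Y_t$ also lie in the ball of Assumption~\ref{as:diam}. Since $\nabla f(W^\star)=0$,
\begin{equation}\label{eq:drift}
\langle g_t,X_{t+1}-X_t\rangle
\le L_F\|Y_t-W^\star\|_F\cdot\frac{\|Z_{t+1}-X_t\|_F}{t}
\le\frac{L_FD_F^2}{t}.
\end{equation}

\medskip\noindent\textbf{The average of the gradients.}
Fix $t$. Then $M_t=\sum_{k=0}^{t-1}w_kG_{t-k}$, where $w_k=(1-\mu)\mu^k$ for $k<t-1$ and $w_{t-1}=\mu^{t-1}$ (with $0^0=1$). These weights are the law of a geometric variable capped at $t-1$, so
\[
\sum_kw_k=1,\qquad
\sum_kkw_k\le\frac{\mu}{1-\mu},\qquad
\sum_kw_k^2\le\frac{1-\mu}{1+\mu}+\mu^{2(t-1)}.
\]
Now write
\[
M_t-g_t=\sum_kw_k(g_{t-k}-g_t)+\sum_kw_k(G_{t-k}-g_{t-k}).
\]
In the first sum, $\|g_{t-k}-g_t\|_*\le L\eta k$ by \eqref{eq:smooth} and \eqref{eq:speed}. The terms of the second sum are martingale differences by Assumption~\ref{as:noise}, so its expected squared Frobenius norm is at most $(\sigma^2/B)\sum_kw_k^2$. By \eqref{eq:norms} and Jensen's inequality,
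\begin{equation}\label{eq:buffer}
\EE\|M_t-g_t\|_*\le\frac{L\eta\mu}{1-\mu}
+\frac{\sqrt r\,\sigma}{\sqrt B}\left(\sqrt{\frac{1-\mu}{1+\mu}}+\mu^{t-1}\right).
\end{equation}

\medskip\noindent\textbf{Descent.}
By \eqref{eq:norms} and \eqref{eq:polar},
\begin{equation}\label{eq:align}
\|g_t\|_*-\langle g_t,P_t\rangle
=\|g_t\|_*-\|M_t\|_*+\langle M_t-g_t,P_t\rangle
\le2\|M_t-g_t\|_*.
\end{equation}
Integrating \eqref{eq:smooth} along the step \eqref{eq:speed} gives $f(Y_{t+1})\le f(Y_t)+\langle g_t,Y_{t+1}-Y_t\rangle+L\eta^2/2$. Substitute the formula for the step and apply \eqref{eq:align}:
\begin{equation}\label{eq:onestep}
\|g_t\|_*\le
\frac{f(Y_t)-f(Y_{t+1})+\beta\langle g_t,X_{t+1}-X_t\rangle+L\eta^2/2}{(1-\beta)\eta}
+2\|M_t-g_t\|_*.
\end{equation}
Take expectations, insert \eqref{eq:drift} and \eqref{eq:buffer}, and average over $t=1,\dots,T$. The function values telescope to at most $\Delta$, while $\sum_{t\le T}1/t\le\log(eT)$ and $\sum_{t\le T}\mu^{t-1}\le1/(1-\mu)$. The result is \eqref{eq:main}.
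\end{proof}

\subsection{Analysis under spectral smoothness}

In place of Assumptions \ref{as:smooth} and \ref{as:diam}, suppose that \eqref{eq:smooth} holds with $L=L_S$, and that $W^\star$ and all $Z_t$ have operator norm at most $D_S/2$. Then \eqref{eq:drift} becomes
\[
\langle g_t,X_{t+1}-X_t\rangle\le\|g_t\|_*\|X_{t+1}-X_t\|_{\op}\le L_SD_S^2/t,
\]
and the rest of the proof is unchanged. So \eqref{eq:main} holds with $L_SD_S^2$ in place of $L_FD_F^2$ and $L_S$ in place of $L_Fr$. This implies \cite[Theorem~C.1]{apte2026}, again term by term.

\subsection{Rates with tuned hyperparameters}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $\tau:=2D_F/((1-\beta)\eta)$. For $t>\tau$ we have $\|X_{t+1}-X_t\|_{\op}\le D_F/t\le(1-\beta)\eta/2$. For $t\le\tau$ we use $\|X_{t+1}-X_t\|_{\op}\le\eta$ and $\|g_t\|_*\le\sqrt r\,L_FD_F$. Together these give
\[
\sum_{t=1}^T\langle g_t,X_{t+1}-X_t\rangle
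\le\frac{2\sqrt r\,L_FD_F^2}{1-\beta}+\frac{(1-\beta)\eta}{2}\sum_{t=1}^T\|g_t\|_*.
\]
Use this instead of \eqref{eq:drift} when summing \eqref{eq:onestep}, and move the last sum to the left. It follows that \eqref{eq:main} holds with $\log(eT)$ replaced by $2\sqrt r/(1-\beta)$ and the right-hand side doubled. Substituting the stated values of $\eta$ and $\mu$ gives both rates.
\end{proof}

\section{Analysis without a Diameter Bound}\label{app:threshold}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Here $X_t=\frac1t\sum_{s=1}^tZ_s$, so
\begin{equation}\label{eq:uniform}
X_{t+1}-X_t=\frac1{t(t+1)}\sum_{s=1}^t(Z_{t+1}-Z_s)
=-\frac{\eta}{t(t+1)}\sum_{j=1}^tjP_j.
\end{equation}
Note that \eqref{eq:speed}, \eqref{eq:buffer} and \eqref{eq:onestep} were proved without Assumption~\ref{as:diam}.

For part (i), \eqref{eq:uniform} gives $\langle g_t,X_{t+1}-X_t\rangle\le\frac\eta2\|g_t\|_*$. Moving this term to the left of \eqref{eq:onestep} leaves the coefficient $1-\frac{\beta}{2(1-\beta)}=\frac{2-3\beta}{2-2\beta}>0$ on $\|g_t\|_*$. Now average as before.

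For part (ii), since $\beta>2/3$ we can fix $\theta\in(0,1)$ with $\gamma:=\beta\theta^2+\beta/2-1>0$. Put
\[
T_0:=\frac{2}{1-\theta},\qquad \kappa:=\frac{\gamma(1-\theta)^2}{32}<\frac12.
\]
If $\eta T\le1/2$, take $f(y)=(y-1)^2/2$. By \eqref{eq:speed}, $|Y_t|\le1/2$ for all $t\le T$, and so $|f'(Y_t)|\ge1/2$.

If $\eta T>1/2$, let $N:=\lceil\theta T\rceil$ and $a:=(1-\beta/2)(N-1)\eta$, and take
\[
f(y):=-\varepsilon y+\tfrac12\max\{y-a,0\}^2.
\]
This function is convex and $1$-smooth, with minimizer $a+\varepsilon$. Choose $\varepsilon\in(0,\kappa]$ so small that $\Delta=\varepsilon a+\varepsilon^2/2\le1$. By induction, for $t\le N$,
\[
Z_t=(t-1)\eta,\qquad Y_t=(1-\beta/2)(t-1)\eta\le a,\qquad M_t=-\varepsilon,\qquad P_t=-1.
\]
In particular $Y_N=a$. For $N\le t\le T$, \eqref{eq:uniform} and $|P_j|\le1$ give
\[
X_{t+1}-X_t\ge\eta\left(\frac{N(N+1)}{t(t+1)}-\frac12\right)\ge\eta\left(\theta^2-\frac12\right).
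\]
Hence $Y_{t+1}-Y_t\ge\beta\eta(\theta^2-\frac12)-(1-\beta)\eta=\gamma\eta$, and $f'(Y_t)\ge\gamma\eta(t-N)-\varepsilon$ in this range. Since $T\ge T_0$ implies $T-N\ge(1-\theta)T/2$, we conclude that
\[
\frac1T\sum_{t=1}^T|f'(Y_t)|
\ge\frac{\gamma\eta(T-N)^2}{2T}-\varepsilon
\ge\frac{\gamma(1-\theta)^2\eta T}{8}-\varepsilon
\ge2\kappa-\varepsilon\ge\kappa.\qedhere
\]
\end{proof}

\end{document}
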